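# Sharp Mixing Thresholds for Statistical Inference in Latent Convex Objectives with Stream Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with stochastic gradient methods on correlated streams is commonly justified by assuming that the $\phi$-mixing coefficients decay polynomially. We determine how slowly they may decay for SHADE, the averaged mini-batch estimator of Chauhan, Vlatakis-Gkaragkounis and Jordan. We work with smooth latent convex losses, bounded gradient noise, nondegenerate scores, bounded bootstrap weights and a small initial step. The bootstrap of SHADE is consistent on every stationary stream with $\phi\le\bar\phi$ if and only if $\bar\phi(t)\sqrt{\log t}\to0$. Its root-$n$ central limit theorem holds on every such stream if and only if $\mathcal I(n)=\sum_{t=2}^n\bar\phi(t)/(t\sqrt{\log t})$ stays bounded. No estimator escapes the second threshold: up to a constant factor, the minimax squared error for the mean of a bounded stream is $n^{-1}\exp(\Theta(\mathcal I(n)))$. For $\bar\phi(t)=(\log t)^{-b}$ both thresholds lie at $b=1/2$, whereas Ibragimov's classical criterion requires $b>2$.

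## 1. Introduction

Large models are often fitted in one pass over observations that depend on one another. For independent data, averaged stochastic gradient descent is asymptotically normal [14], and randomly reweighting its updates gives confidence intervals [5]. Chauhan, Vlatakis-Gkaragkounis and Jordan [4] bring these tools to losses that become convex after a change of variables, and to $\phi$-mixing data. Their estimator, SHADE, is analyzed under $\phi(t)=t^{-\beta}$ with $\beta>2$.

After $n$ observations, the batches of SHADE have length of order $n^\kappa$ with $\kappa<1/2$. Its bootstrap therefore measures the variance of the stream at one time scale and reports it for a much longer one. This leads to our question:

*How slowly can a stream mix before this extrapolation fails, and before root-$n$ estimation becomes impossible?*

Earlier work gives sufficient conditions. Liu, Chen and Shang [11], who introduced the alternating batches used by SHADE, also require polynomial decay. For partial sums, Ibragimov's criterion [6] gives asymptotically linear variance when $\sum_k\sqrt{\phi(2^k)}<\infty$. Block variance estimators and bootstraps have been studied under related maximal-correlation conditions [13, 17]. Some rate is needed, since there are $\phi$-mixing sequences whose variance is not asymptotically linear [2]. To our knowledge, the critical rate was not known.

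**Our Results & Techniques.** For smooth losses with bounded noise, Theorems 4 and 5 give necessary and sufficient mixing rates for the bootstrap and the central limit theorem of SHADE. Theorem 6 shows that the second rate is necessary for every estimator.

The classical argument bounds the change of variance at each dyadic scale separately and adds the results. Even with $\phi$ in place of $\sqrt\phi$, it would stop at $(\log t)^{-1}$. We show that all scales share one budget: the *sum of the squared changes* is of order at most $\phi^2$, up to a polynomially small term (Theorem 3). This rests on a prediction inequality that is linear in $\phi$ (Theorem 2), proved by analytic continuation of conditional characteristic functions.

Square-summability of this kind has two precedents. One is the Ibragimov–Solev description of absolutely regular Gaussian sequences [7]. The other is Kontorovich's lower bound on the total variation between product measures [10]. Our streams need not be Gaussian or conditionally independent. Our counterexamples use soft majority votes at many scales, an idea from Bramson and Kalikow [3].

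## 2. Problem setup and preliminaries

Let $(\omega_t)_{t\in\mathbb Z}$ be strictly stationary. The target is $\theta^*=\arg\min_{\theta\in\mathbb R^d}\mathbb E L(\theta;\omega_1)$, where $L(\theta;\omega)=f(\chi(\theta);\omega)$.

**Assumptions (Loss Function).**

- *The map $\chi$ is a bijection of $\mathbb R^d$. Its Jacobian $\mathbf J$ is Lipschitz, with singular values bounded away from $0$ and $\infty$.*
- *The latent risk $f(x)=\mathbb Ef(x;\omega_1)$ is $\mu$-strongly convex.*
- *The Hessians $\nabla^2f(\cdot\,;\omega)$ are bounded and Lipschitz, uniformly in $\omega$.*
- *The noise is bounded: $\|\nabla f(x;\omega)-\nabla f(x)\|\le c_f$.*

Bounded noise plays the role of the Lipschitz condition in [4]. The third assumption is stronger than the differentiability of sample losses assumed there. All our counterexamples use the *location model*: $d=1$, $\chi(\theta)=\theta$, $\omega_t\in[-1,1]$ and $L(\theta;\omega)=\frac12(\theta-\omega)^2$.

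With $\mathcal F_s=\sigma(\omega_t:t\le s)$, the mixing coefficients are
$$\phi(g)=\sup\{|\mathbb P(B\mid A)-\mathbb P(B)|:\ A\in\mathcal F_0,\ \mathbb P(A)>0,\ B\in\sigma(\omega_t:t\ge g)\}.$$
An *envelope* is a nonincreasing sequence $\bar\phi$ in $[0,1]$ that tends to zero. A stream is *admissible* if $\phi(g)\le\bar\phi(g)$ for all $g\ge1$. We put
$$\mathcal I(n)=\sum_{t=2}^n\frac{\bar\phi(t)}{t\sqrt{\log t}}.$$

**Notation:** We write $x^*=\chi(\theta^*)$, $G=\nabla^2f(x^*)$ and $H=G\mathbf J(\theta^*)$. Derivatives evaluated on a batch $\Omega$ are averaged over it. Intervals of time indices consist of integers.

## 3. Estimation in latent objectives

Cut the stream into consecutive batches $\Omega_1^a,\Omega_1^b,\Omega_2^a,\Omega_2^b,\dots$ with $|\Omega_t^a|=|\Omega_t^b|=B_t$. SHADE runs the preconditioned descent of Sakos et al. [16] on each family of batches and averages the two runs:
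$$\theta_t^k=\theta_{t-1}^k-\gamma_tU_t\,[\mathbf J^\top\mathbf J]^{-1}(\theta_{t-1}^k)\,\nabla L(\theta_{t-1}^k;\Omega_t^k),\qquad \hat\theta_T=\frac1{2T}\sum_{t=1}^T(\theta_t^a+\theta_t^b).$$
The estimator has $U_t=1$. Its bootstrap copy $\hat\theta_T^\bullet$ uses i.i.d. weights that are independent of the data, nonnegative and bounded, with mean and variance one.

**Descent Parameters.** *We take $B_t=\lceil t^\alpha\rceil$ and $\gamma_t=(t+t_0)^{-\rho}$, with any $\alpha\in(0,1)$ and $\rho\in(1/2,1)$. The offset $t_0$ is sufficiently large in terms of $\rho$, the constants in the assumptions, the bound on the weights and the starting point.*

Let $n_T=2\sum_{t\le T}B_t$ be the sample size, and let $W_T=\sum_{t\le T}B_t^{-1}$. The normalization used in [4] is $T/\sqrt{W_T}\asymp\sqrt{n_T}$. For a contrast $v\in\mathbb R^d$, define
$$X_t=v^\top H^{-1}\nabla f(x^*;\omega_t),\qquad h(n)=\frac1n\operatorname{Var}(X_1+\dots+X_n).$$
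The contrast is *nondegenerate* if $nh(n)\to\infty$. The bootstrap is *consistent* if the Kolmogorov distance between the law of $v^\top(\hat\theta_T-\theta^*)$ and the conditional law of $v^\top(\hat\theta^\bullet_T-\hat\theta_T)$ given the data tends to zero in probability.

A preliminary step reduces our question to the behavior of $h$.

**Proposition 1 (Two Variances).** *Under the assumptions above, for every $\phi$-mixing stream and nondegenerate contrast,*
$$\frac{T}{\sqrt{W_T}}\,\frac{v^\top(\hat\theta_T-\theta^*)}{\sqrt{h(n_T)/2}}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{T}{\sqrt{W_T}}\,\frac{v^\top(\hat\theta^\bullet_T-\hat\theta_T)}{\sqrt{h(B_T)/2}}\xrightarrow{d}\mathcal N(0,1).$$
*The second limit holds conditionally on the data, in probability.*

Thus the bootstrap is consistent exactly when $h(B_T)/h(n_T)\to1$. A percentile interval of nominal level $2\Phi(z)-1$ has coverage
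$$2\Phi\Big(z\sqrt{h(B_T)/h(n_T)}\Big)-1+o(1).\tag{1}$$

## 4. Main results

**4.1 Correlated Data Streams.** We first bound how well the past predicts a sum of future terms. Let $Z_t$ be a centered real function of $\omega_t$, which may vary with $t$, and suppose $|Z_t|\le\delta$. For a finite interval $I$, put
$$Z_I=\sum_{t\in I}Z_t,\qquad D(I)=\max_{\text{intervals }I'\subseteq I}\|Z_{I'}\|_2 .$$

**Theorem 2 (Prediction Inequality).** *There is an absolute constant $C$ such that, if $\phi(g)\le1/100$ and $I=(s,s']$, then almost surely*
$$|\mathbb E[Z_I\mid\mathcal F_s]|\le C\big(\phi(g)D(I)+g\delta\big).$$

Tail bounds alone would lose a logarithmic factor in $1/\phi(g)$, which would move both thresholds below. Because the bound holds almost surely, we may also optimize it over the weights of the sum after seeing the past. This gives the next result.

**Theorem 3 (Variance Drift).** *Let $X_t=X(\omega_t)$ be a centered function of a $\phi$-mixing stream, with $|X_t|\le1$ and $nh(n)\to\infty$. There are an absolute constant $C$ and an index $j_0$ such that*
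$$\sum_{k\ge j}\Big(\log\frac{h(2^{k+1})}{h(2^k)}\Big)^2\le C\big(\phi(\lceil2^{j/5}\rceil)+2^{-j/5}\big)^2\qquad(j\ge j_0).$$
*If $h\ge1/4$, then $j_0$ depends only on an envelope of the stream.*

In particular, $\log h(n)=o(\sqrt{\log n})$ with no assumption on the mixing rate. The classical slow variation of $h$ gives only $o(\log n)$.

**4.2 Asymptotic Behavior.** Fix an envelope $\bar\phi$. Theorems 4 and 5 use the assumptions and descent parameters of Sections 2 and 3.

**Theorem 4 (Bootstrap Threshold).**

1. *If $\bar\phi(t)\sqrt{\log t}\to0$, the bootstrap is consistent for every admissible stream and nondegenerate contrast.*
2. *Otherwise, there is an admissible nondegenerate location model on which it is inconsistent for every $\alpha$ and $\rho$. Along a subsequence, the coverage of a percentile interval stays below its nominal level by a fixed amount. If $\limsup\bar\phi(t)\sqrt{\log t}=\infty$, the stream can be chosen so that this coverage tends to zero.*

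**Theorem 5 (Root-$n$ Threshold).**

1. *If $\mathcal I(\infty)<\infty$, then for every admissible stream and nondegenerate contrast, $h(n)\to h_\infty\in(0,\infty)$ and*
$$\frac T{\sqrt{W_T}}\,v^\top(\hat\theta_T-\theta^*)\xrightarrow d\mathcal N(0,h_\infty/2).$$
2. *Otherwise, there is an admissible nondegenerate location model with $\sqrt{n_T}\,|\hat\theta_T-\theta^*|\to\infty$ in probability.*

The second failure cannot be repaired by changing the estimator, even with unlimited memory and computation.

**Theorem 6 (Minimax Risk).** *In the location model, let $\mathcal R_n=\inf_{\hat\theta}\sup\mathbb E(\hat\theta-\theta^*)^2$. The infimum is over all estimators based on $\omega_1,\dots,\omega_n$, and the supremum is over admissible streams. For $n\ge2$,*
$$\frac cn\,e^{c\,\mathcal I(n)}\le\mathcal R_n\le\frac{C_{\bar\phi}}n\,e^{C\,\mathcal I(n)},$$
*where $c,C>0$ are absolute and $C_{\bar\phi}$ depends only on the envelope.*

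## 5. Examples

Table 1 applies the theorems to four regimes. The second row shows that the two thresholds differ: the bootstrap remains valid on some streams for which the root-$n$ rate has already been lost.

**Table 1: Inference under slow mixing.**

| $\bar\phi(t)$ for large $t$ | $n\mathcal R_n$ | Bootstrap always consistent? |
|---|---|---|
| $t^{-\beta}$ with $\beta>0$, or $(\log t)^{-b}$ with $b>1/2$ | $\Theta(1)$ | yes |
| $(\log t)^{-1/2}/\log\log t$ | $(\log\log n)^{\Theta(1)}$ | yes |
| $(\log t)^{-1/2}$ | $(\log n)^{\Theta(1)}$ | no |
| $(\log t)^{-b}$ with $0<b<1/2$ | $\exp(\Theta((\log n)^{1/2-b}))$ | no |

## 6. Conclusion

For smooth losses with bounded noise, the polynomial mixing condition behind the SHADE bootstrap can be weakened to $\phi(t)=o(1/\sqrt{\log t})$ and no further. Root-$n$ estimation requires the slightly stronger condition $\mathcal I(\infty)<\infty$. The first threshold concerns this particular bootstrap, while the second concerns all estimators. We have not matched the constants in the exponent of Theorem 6, and we do not treat unbounded scores or nonsmooth sample losses.

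## Appendix A. Background

### A.1. Standard facts

**(F1)** [1, 8] Let $F$ be measurable with respect to $\sigma(\omega_t:t\ge s+g)$. If $|F|\le1$, then $|\mathbb E[F\mid\mathcal F_s]-\mathbb EF|\le2\phi(g)$ almost surely, and for indicators the bound is $\phi(g)$. If $F$ is real and square-integrable, its correlation with any square-integrable $\mathcal F_s$-measurable variable is at most $2\sqrt{\phi(g)}$ in absolute value. Adjoining an independent i.i.d. sequence to the stream does not increase $\phi$.

**(F2)** [6] Let $X_t$ be bounded, centered, stationary and $\phi$-mixing, with $nh(n)\to\infty$. Then $h$ is slowly varying, and $(nh(n))^{-1/2}\sum_{t\le un}X_t$, $u\in[0,1]$, converges weakly to standard Brownian motion.

**(F3)** (Two-constants theorem [15].) There is an absolute $\vartheta\in(0,1)$ with the following property. If an entire function is bounded by $M$ on a disc and by $m\le M$ on a diameter, then it is bounded by $m^\vartheta M^{1-\vartheta}$ on the concentric disc of half the radius.

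We also condense the envelope by setting $b_i=2^{i/2}\bar\phi(2^{2^i})$. The sum of $1/(t\sqrt{\log t})$ over $2^{2^{i-1}}<t\le2^{2^i}$ is of order $2^{i/2}$. Monotonicity therefore gives, with absolute constants,
$$\mathcal I(n)\asymp\sum_{0\le i\le\log_2\log_2n}b_i,\qquad\limsup_t\bar\phi(t)\sqrt{\log t}\asymp\limsup_ib_i.\tag{A.1}$$

### A.2. Moment inequalities

The next two lemmas use standard arguments; compare [6, 12].

**Lemma A.1.** *In the setting of Theorem 2, let $r\ge\max\{D(I),g\delta\}$. Then $\mathbb E[e^{c_0|Z_I|/r}\mid\mathcal F_s]\le2$ almost surely, for an absolute $c_0\in(0,1]$.*

**Proof** Rescale so that $r=1$, and fix $j\in[s,s']$. Deleting the first $g$ terms and using (F1) and Chebyshev's inequality gives
$$\mathbb P(|Z_{(j,s']}|>5\mid\mathcal F_j)\le\tfrac1{16}+\tfrac1{100}\le\tfrac18 .$$
Let $\tau$ be the first time that $|Z_{(j,\tau]}|>10$. Applying the last bound at times $\tau$ and $j$ gives $\frac78\mathbb P(\tau\le s'\mid\mathcal F_j)\le\frac18$. Also $|Z_{(j,\tau]}|\le11$. Restarting at successive passage times yields $\mathbb P(|Z_I|>11m\mid\mathcal F_s)\le7^{-m}$ for all integers $m\ge0$, and the claim follows. ■

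**Lemma A.2.** *Let $X_t=X(\omega_t)$ be a bounded centered function of a $\phi$-mixing stream. For every $p\ge2$ and $\epsilon>0$ there is a $C$ such that $\|\sum_{t\le n}a_tX_t\|_p\le Cn^{1/2+\epsilon}\max_t|a_t|$ for all deterministic weights.*

**Proof** Assume $|X_t|\le1$, and let $u(n)$ be the largest $L^2$ norm of such a sum with $|a_t|\le1$. Split a sum of length $2n$ into halves and delete the first $g$ terms of the second half. By (F1),
$$u(2n)\le\big(2+4\sqrt{\phi(g)}\big)^{1/2}u(n)+g.$$
A large fixed $g$ gives $u(n)\le Cn^{1/2+\epsilon}$. Lemma A.1 extends this bound to $L^p$. ■

## Appendix B. Proofs of the variance bounds

This section proves Theorems 2 and 3 and derives the positive results. The argument has three steps.

1. Mixing controls a conditional Laplace transform on the imaginary axis. Splitting the sum, together with (F3), extends this control to a disc.
2. Normalized sums at different dyadic scales are almost orthogonal, so Theorem 2 applies to all their unit combinations.
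3. Cauchy–Schwarz over $j$ scales then costs a factor $\sqrt j$ in place of $j$.

### B.1. Proof of Theorem 2

We may assume $\delta>0$. After dividing by $D(I)+g\delta$, we may also assume $D(I)\le1$ and $g\delta\le1$. It then suffices to prove the bound $C\epsilon$, where $\epsilon=\phi(g)+g\delta$.

For $I'=(j,j']\subseteq I$, use a regular conditional distribution to define the random entire function
$$F_{I'}(z)=\mathbb E[e^{zZ_{I'}}\mid\mathcal F_j]-\mathbb Ee^{zZ_{I'}}.$$
By continuity, almost sure bounds that hold for each $z$ hold for all $z$ simultaneously. For $r\in[g\delta,1]$, set
$$\Psi(r)=\max_{I':\,D(I')\le r}\ \sup_{|z|\le c_0/(2r)}\|F_{I'}(z)\|_\infty .$$
We claim that, for an absolute constant $K\ge400$,
$$\Psi(r)\le K\epsilon/r.\tag{B.1}$$
Lemma A.1 gives $\Psi\le4$, which proves (B.1) for $r\le100g\delta$. It remains to deduce (B.1) at $r>100g\delta$ from its validity at $r/2$. Fix $I'=(j,j']$ with $D(I')\le r$.

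*Splitting.* Repeatedly cut from $I'$ the shortest initial piece whose sum has $L^2$ norm greater than $r/5$. One incomplete piece may remain. Every prefix of a piece has norm at most $r/5+\delta\le r/4$, so every piece has $D\le r/2$.

Suppose two adjacent intervals both have sums of norm at least $a\ge r/5$. Deleting the first $g$ terms of the second changes its sum by at most $g\delta\le a/20$. The remaining correlation is at most $1/5$ in absolute value, by (F1). Hence the sum over their union has norm at least
$$\sqrt{\tfrac45\big(a^2+(0.95a)^2\big)}-0.05a\ge1.1a.$$
A union of $2^i$ consecutive complete pieces therefore has norm at least $1.1^ir/5$. This exceeds $r$ when $i=17$. So $I'$ consists of $q\le2^{17}$ pieces $I_1,\dots,I_q$.

*A bound on the larger disc.* Let $|z|\le c_0/r$. Given the past of $I_l$, the conditional mean of $e^{zZ_{I_l}}$ is within $\Psi(r/2)$ of its unconditional mean. The conditional mean of its modulus is at most $2$, by Lemma A.1. Conditioning successively, from the last piece to the first, gives
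$$\Big|\mathbb E[e^{zZ_{I'}}\mid\mathcal F_j]-\prod_{l=1}^q\mathbb Ee^{zZ_{I_l}}\Big|\le q2^q\,\Psi(r/2).$$
Taking expectations gives the same bound for $\mathbb Ee^{zZ_{I'}}$. Thus, for an absolute $C_1\ge1$,
$$|F_{I'}(z)|\le C_1\Psi(r/2)\le2C_1K\epsilon/r\qquad(|z|\le c_0/r).$$

*A bound on its diameter.* For real $y$ with $|y|\le c_0/r$, deleting $g$ terms and using (F1) gives
$$|F_{I'}(iy)|\le2\phi(g)+2|y|g\delta\le2\epsilon/r.$$

By (F3), $\Psi(r)\le2^\vartheta(2C_1K)^{1-\vartheta}\epsilon/r$. This is at most $K\epsilon/r$ when $K$ is a sufficiently large absolute constant, which proves (B.1). Finally, Cauchy's estimate gives
$$|\mathbb E[Z_I\mid\mathcal F_s]|=|F_I'(0)|\le2\Psi(1)/c_0\le2K\epsilon/c_0.\qquad\blacksquare$$

### B.2. Proof of Theorem 3

Write $S_I=\sum_{t\in I}X_t$, $s_k=\|S_{(0,2^k]}\|_2$ and $V_k=S_{(0,2^k]}/s_k$. By stationarity,
$$\varrho_k:=\frac{h(2^{k+1})}{h(2^k)}-1=\frac{\mathbb E[S_{(-2^k,0]}V_k]}{s_k},\qquad\text{so}\quad|\varrho_k|\le\|\mathbb E[V_k\mid\mathcal F_0]\|_2.\tag{B.2}$$
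Shifting the second block by $g$ also gives $|\varrho_k|\le2\sqrt{\phi(g)}+2g/s_k$. Choose $k_0$ so that $|\varrho_k|\le1/20$ for $k\ge k_0$. For these $k$,
$$2^{0.45}\le s_{k+1}/s_k\le2^{0.55}.$$
Next choose $j_0\ge k_0$ so that $\phi(\lceil2^{j_0/5}\rceil)\le1/100$ and $s_k\ge2^{k_0+0.4k}$ for all $k\ge j_0$. If $h\ge1/4$, both choices depend only on the envelope. Using $s_i\le2^i$ when $i<k_0$, we obtain
$$K_{ik}:=\frac{s_i}{s_k}\,2^{\min(i,k)-i}\le2^{-0.4|i-k|}\qquad(i\ge0,\ k\ge j_0).$$

*Almost orthogonality.* Let $\nu$ be the spectral measure of $X$ on $[-\pi,\pi]$. The identity
$$s_i^2=\int\frac{\sin^2(2^{i-1}\lambda)}{\sin^2(\lambda/2)}\,d\nu(\lambda)$$
gives $\nu(|\lambda|\le\pi2^{-i})\le Cs_i^24^{-i}$. In particular $\nu(\{0\})=0$. If $I_k$ is an interval of length at most $2^k$ and $\pi2^{-i-1}<|\lambda|\le\pi2^{-i}$, then $|\sum_{t\in I_k}e^{\mathrm it\lambda}|\le2\cdot2^{\min(i,k)}$.

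Let $(c_k)_{k\ge j}$ be finitely supported, with $j\ge j_0$ and $\sum c_k^2\le1$. Summing over these frequency bands and using Young's convolution inequality gives
$$\Big\|\sum_kc_k\frac{S_{I_k}}{s_k}\Big\|_2^2\le C\sum_{i\ge0}\Big(\sum_k|c_k|K_{ik}\Big)^2\le C.\tag{B.3}$$

*Prediction.* Write $\sum_kc_kV_k=Z_I$, where $Z_t=X_t\sum_{k:2^k\ge t}c_k/s_k$ and $I$ starts at time $1$. The sum over any subinterval of $I$ has the form (B.3), so $D(I)\le C$. Moreover $|Z_t|\le C2^{-0.4j}$. Theorem 2 with $g=\lceil2^{j/5}\rceil$ yields
$$\Big|\sum_kc_k\,\mathbb E[V_k\mid\mathcal F_0]\Big|\le C\big(\phi(g)+2^{-j/5}\big)\quad\text{almost surely}.$$
Taking the supremum over rational $(c_k)$ shows that, almost surely,
$$\sum_{k\ge j}\mathbb E[V_k\mid\mathcal F_0]^2\le C\big(\phi(g)+2^{-j/5}\big)^2 .$$
Take expectations, and use (B.2) with $|\log(1+\varrho_k)|\le2|\varrho_k|$. ■

### B.3. The positive parts of Theorems 4–6

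Scale $X$ so that $|X_t|\le1$. Apply Theorem 3 with $j=2^i$, followed by Cauchy–Schwarz. For $i\ge3$ and $2^i\ge j_0$,
$$\sum_{2^i\le k<2^{i+1}}\Big|\log\frac{h(2^{k+1})}{h(2^k)}\Big|\le C(b_{i-3}+2^{-i}).\tag{B.4}$$
By slow variation, $h(n)/h(2^{\lfloor\log_2n\rfloor})\to1$. Since $b_i=o(2^{i/2})$ for every envelope, (B.4) gives $\log h(n)=o(\sqrt{\log n})$.

*Theorem 4(1).* Here $b_i\to0$. The ratio $\log n_T/\log B_T$ is bounded, so the scales between $B_T$ and $n_T$ meet a bounded number of the ranges in (B.4), with indices tending to infinity. Hence $h(B_T)/h(n_T)\to1$, and Proposition 1 applies.

*Theorem 5(1).* Here $\sum b_i<\infty$, so $\log h(n)$ has a finite limit. Proposition 1 applies again.

*Theorem 6, upper bound.* Let $X_t=(\omega_t-\theta^*)/4+\varepsilon_t/2$, where the $\varepsilon_t$ are i.i.d. fair signs independent of the stream. Then $|X_t|\le1$ and $h\ge1/4$, so $j_0$ depends only on $\bar\phi$. By (A.1), (B.4) and the trivial bound $h(n)\le n$ at the initial scales,
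$$h(2^k)\le C_{\bar\phi}\,e^{C\mathcal I(2^k)}.$$
The binary expansion of $n$ gives $\|S_{(0,n]}\|_2\le\sum_{2^k\le n}s_k$, so the same bound holds for $h(n)$ with a larger $C_{\bar\phi}$. The sample mean has variance at most $16h(n)/n$. ■

## Appendix C. Proofs of asymptotic normality

This section proves Proposition 1. We first linearize each run pathwise, following the decomposition of [14]. We then find the limits of the linear terms.

### C.1. Linearization

Fix one run and omit its superscript. Put $e_t=\chi(\theta_t)-x^*$, $\xi_t=\nabla f(x^*;\Omega_t)$, $A_t=\nabla^2f(x^*;\Omega_t)$ and $N_t=U_tA_t-G$.

**Lemma C.1.** *For both the estimator and its bootstrap copy, there is an $\eta>0$ such that, almost surely,*
$$\sum_{t\le T}(\theta_t-\theta^*)=-H^{-1}\sum_{t\le T}U_t\xi_t+O\big(T^{(1-\alpha)/2-\eta}\big).$$

**Proof** Fix a small $\epsilon>0$, and let $\lambda_s=s^\epsilon\sqrt{\gamma_s/B_s}$. Apply Lemma A.2 conditionally on the weights, with $p$ large, and apply Hoeffding's inequality to the weights. By Borel–Cantelli, almost surely and uniformly in $1\le m\le s$,
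$$\sum_{t=s+1}^{s+m}\gamma_tU_t\xi_t=O\big(s^\epsilon\gamma_s\sqrt{m/B_s}\big),\qquad\Big\|\sum_{t=s+1}^{s+m}N_t\Big\|+\Big|\sum_{t=s+1}^{s+m}(U_t-1)\Big|=O(s^\epsilon\sqrt m).\tag{C.1}$$
In the same way, $\xi_t=O(t^\epsilon B_t^{-1/2})$, $A_t\to G$, and $\nabla f(x;\Omega_t)\to\nabla f(x)$ at rational points $x$. The last convergence is uniform on bounded sets because the gradients are uniformly Lipschitz.

*Convergence.* Let $x_t=\chi(\theta_t)$ and $\hat g_t=\nabla f(x_{t-1};\Omega_t)$. Taylor expansion of $\chi$ gives
$$e_t=e_{t-1}-\gamma_tU_t\big(\hat g_t+O(\gamma_t\|\hat g_t\|^2)\big).$$
For large $t_0$, strong convexity then implies
$$\|e_t\|\le(1-\mu\gamma_tU_t)\|e_{t-1}\|+\gamma_tU_t\big(\|\hat g_t-\nabla f(x_{t-1})\|+C\gamma_t\|\hat g_t\|^2\big).$$
Let $R=\max\{\|e_0\|,(c_f+1)/\mu\}$. If $\|e_{t-1}\|\le R$ and $t_0$ is large, the last bracket is at most $\mu R$. Hence $\|e_t\|\le R$ for all $t$. The bracket therefore tends to zero, and $\sum\gamma_tU_t=\infty$ gives $e_t\to0$. Expanding the gradient, we can write
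$$e_t=e_{t-1}-\gamma_tU_t(\xi_t+A_te_{t-1}+r_t),\qquad r_t=O(\|e_{t-1}\|^2+\lambda_t^2).\tag{C.2}$$

*Rate.* Let $s$ be large and $m=\lceil1/\gamma_s\rceil$. For $s\le t\le s+m$, put $y_t=e_t+\sum_{i=s+1}^t\gamma_iU_i\xi_i$. By (C.1) and (C.2), $y_t=e_t+O(\lambda_s)$ and, for $t>s$,
$$\|y_t\|\le(1-\mu\gamma_tU_t/2)\|y_{t-1}\|+O(\gamma_tU_t\lambda_s).$$
The sum of $\gamma_tU_t$ over this window tends to one. So $\|e_t\|\le\|e_s\|+O(\lambda_s)$ throughout the window, and $\|e_{s+m}\|\le e^{-\mu/4}\|e_s\|+O(\lambda_s)$. Since $\lambda_{s+m}/\lambda_s\to1$, iteration gives $e_t=O(\lambda_t)$. Consequently,
$$e_b-e_a=O\big(s^\epsilon\gamma_s\sqrt{(b-a)/B_s}\big)\qquad(s\le a<b\le2s).\tag{C.3}$$
For $b-a\le1/\gamma_s$ this follows by summing (C.2), and otherwise from $e_t=O(\lambda_t)$.

*Averaging.* Rearranging (C.2) gives
$$Ge_{t-1}+U_t\xi_t=(e_{t-1}-e_t)/\gamma_t-N_te_{t-1}-U_tr_t.$$
Sum over $(s,s']$, where $s'\le2s$. Summation by parts bounds the first term by $O(\lambda_s/\gamma_s)$. The third term contributes $O(s\lambda_s^2)$.

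For the second term we use Young's bisection argument [18]. The sums $Q(a,b)=\sum_{a<t\le b}N_t(e_{t-1}-e_a)$ satisfy $Q(a,a+1)=0$ and
$$Q(a,b)=Q(a,c)+Q(c,b)+\Big(\sum_{c<t\le b}N_t\Big)(e_c-e_a).$$
By (C.1) and (C.3), the last product is $O(s^{2\epsilon}\gamma_s(b-a)/\sqrt{B_s})$. Repeated bisection gives $Q(s,s')=O(s^{1+2\epsilon}\gamma_s\log(2s)/\sqrt{B_s})$. The remaining part, $(\sum N_t)e_s$, is $O(s^{1/2+\epsilon}\lambda_s)$.

Altogether, the sum over $(s,s']$ is at most a constant times
$$s^{2\epsilon}\sqrt{s/B_s}\,\big[(s\gamma_s)^{-1/2}+\sqrt{\gamma_s}+\sqrt s\,\gamma_s\log(2s)\big].$$
Since $1/2<\rho<1$, for small $\epsilon$ this is $O(s^{(1-\alpha)/2-\eta})$ with some $0<\eta<(1-\alpha)/2$. Sum over dyadic $s$, and use $\theta_t-\theta^*=\mathbf J(\theta^*)^{-1}e_t+O(\lambda_t^2)$. ■

### C.2. Proof of Proposition 1

Let $\zeta_t=B_t^{-1}\sum_{i\in\Omega_t^a\cup\Omega_t^b}X_i$. By (F2), $h(n)=n^{o(1)}$, so the remainders in Lemma C.1 are negligible. It suffices to prove standard normal limits for
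$$\frac{\sum_{t\le T}\zeta_t}{\sqrt{2h(n_T)W_T}}\qquad\text{and, conditionally,}\qquad\frac{\sum_{t\le T}(U_t-1)\zeta_t}{\sqrt{2h(B_T)W_T}}.$$

*The estimator.* Put $n=n_T$, $\sigma_n^2=nh(n)$ and $\kappa=\alpha/(1+\alpha)<1/2$. We have $B_T\sum_t\zeta_t=\sum_{i\le n}a_iX_i$ with nonincreasing weights $a_i\le C(n/i)^\kappa$. Moreover $a_{\lceil un\rceil}\to u^{-\kappa}$ locally uniformly on $(0,1]$.

By summation by parts and Potter's bounds, the indices in $(2^{-j-1}n,2^{-j}n]$ contribute at most $C2^{-j(1/2-\kappa)/2}\sigma_n$ in $L^2$. This controls the indices near zero. On the rest, summation by parts and (F2) apply. Therefore
$$\frac{B_T}{\sigma_n}\sum_{t\le T}\zeta_t\xrightarrow d\mathcal N\Big(0,\int_0^1u^{-2\kappa}du\Big)=\mathcal N\Big(0,\frac{1+\alpha}{1-\alpha}\Big).$$
The relations $n\sim2TB_T/(1+\alpha)$ and $W_T\sim T/((1-\alpha)B_T)$ give the first limit.

*The bootstrap.* Let $q_t=\mathbb E\zeta_t^2=2h(2B_t)/B_t$. These numbers are bounded, and Karamata's theorem gives $\sum_{t\le T}q_t\sim2h(B_T)W_T\to\infty$. Lemma A.1 and slow variation give $\mathbb E\zeta_t^4\le Cq_t^2$. By (F1), for every $g$,
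$$\operatorname{Var}\Big(\sum_{t\le T}\zeta_t^2\Big)\le Cg\sum_{t\le T}q_t+C\sqrt{\phi(g)}\Big(\sum_{t\le T}q_t\Big)^2 .$$
Hence $\sum\zeta_t^2/\sum q_t\to1$ in probability. Also $\sum\zeta_t^4/(\sum q_t)^2\to0$ in probability. Lyapunov's theorem, applied conditionally on the data, gives the second limit. ■

## Appendix D. Proofs of the lower bounds

This section proves the negative parts of Theorems 4–6 with one family of streams.

1. We bias random signs by weak votes over past windows of length $2^k$, with weights $w_k$.
2. The mixing coefficients are controlled by the $\ell^2$ tails of $w$.
3. The effect on the variance is governed by the sum of the $w_k$. Stacking layers makes the effect on the mean multiplicative.

### D.1. The construction

Fix weights $(w_k)_{k\ge2}$ with $\|w\|_2\le1/2$. Divide their support into groups $K_1,\dots,K_L$, so that every index in $K_l$ exceeds every index in $K_{l+1}$. For a sign sequence $y$, define
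$$m_{k,t}(y)=2^{-k/2}\tanh\Big(2^{-k/2}\sum_{s=t-2^k}^{t-1}y_s\Big).$$
Let $R_t^l$ be independent and uniform on $[-1,1]$. For a parameter $u\in[0,1/2]$, set
$$Y_t^l=\operatorname{sign}(\mu_t^l-R_t^l),\qquad\mu_t^0=u,\qquad\mu_t^l=\sum_{k\in K_l}w_k\,m_{k,t}(Y^{l-1})\quad(1\le l\le L).$$
The process $(Y_t^0,\dots,Y_t^L)$ is strictly stationary. Given its past, its coordinates are independent signs with means $\mu_t^l\in[-1/2,1/2]$.

The next proof uses square-summability of changes in the transition law, in the spirit of [9].

**Lemma D.1.** *This process satisfies $\phi(g)\le C\big(\sum_{k:2^k>g/2}w_k^2\big)^{1/2}$, with $C$ absolute.*

**Proof** Call $k$ *long* if $2^k>g/2$ and *short* otherwise. Let $t_l$ equal $1$ plus the sum of $2^k$ over short $k\in K_1\cup\dots\cup K_l$. Then $t_l\le g$. So the array $\mathcal Y=(Y_t^l:0\le l\le L,\ t\ge t_l)$ contains the whole future from time $g$.

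Consider the conditional mean of an entry $Y_t^l$ of $\mathcal Y$. Its short terms involve only earlier entries of $\mathcal Y$. If it has a long term, then all previous layers have only long terms, so $t_{l-1}=1$. A long term thus involves only earlier entries of $\mathcal Y$ and the past up to time $0$. It involves that past only if $t\le2^k$.

Fix two pasts. At equal values of the earlier entries of $\mathcal Y$, the two conditional means of $Y_t^l$ differ by at most
$$2\sum_{k\in K_l\text{ long}}|w_k|2^{-k/2}\mathbf 1\{t\le2^k\}.$$
The Kullback–Leibler divergence between signs with means $a,a'\in[-1/2,1/2]$ is at most $2(a-a')^2$. By the chain rule, the divergence between the two laws of $\mathcal Y$ is at most
$$8\sum_{t\ge1}\Big(\sum_{k\text{ long}}|w_k|2^{-k/2}\mathbf 1\{t\le2^k\}\Big)^2=8\sum_{k,k'\text{ long}}|w_kw_{k'}|2^{-|k-k'|/2}\le C\sum_{k\text{ long}}w_k^2 .$$
Apply Pinsker's inequality and average over the second past. ■

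For $i\ge1$, let $G_i=\{k:2^{i-1}<k\le2^i\}$ and $p_i=\bar\phi(2^{2^{i+1}})$. An index in $G_i$ is long only when $g<2^{2^{i+1}}$, and then $\bar\phi(g)\ge p_i$. So there is an absolute $c_*\in(0,1/2]$ such that the process is admissible whenever
$$\sum_{k>2^{i-1}}w_k^2\le c_*^2p_i^2\quad\text{for every $i$ such that $G_i$ meets the support of $w$}.\tag{D.1}$$

**Lemma D.2.** *For each $n\ge2$ there are nonnegative weights that satisfy (D.1), are supported on $\{k:2^k\le n\}$, and have $\sum_kw_k\ge c\,\mathcal I(n)-C$. If $\mathcal I(\infty)=\infty$, there are nonnegative weights that satisfy (D.1) and have $\sum_kw_k=\infty$.*

**Proof** Let $m=\lfloor\log_2\log_2n\rfloor$. Put $d_i^2=p_i^2-p_{i+1}^2$ for $i<m$, $d_m=p_m$, and $d_i=0$ for $i>m$. Set $w_k=c_*2^{-i/2}d_i$ on $G_i$. Then (D.1) holds by telescoping. Since $p_i\le\sum_{j\ge i}d_j$ for $i\le m$,
$$\sum_{i=1}^m\frac{b_{i+1}}{\sqrt2}=\sum_{i=1}^m2^{i/2}p_i\le4\sum_{j=1}^m2^{j/2}d_j=\frac8{c_*}\sum_kw_k .$$
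Now use (A.1). The second claim follows by taking $m=\infty$. ■

### D.2. One layer: Theorems 4(2) and 5(2)

Take $L=1$, $u=0$ and $\omega_t=(Y_t^0+Y_t^1)/2$, so that $\theta^*=0$. Let $\kappa_k=\mathbb E[W\tanh W]$, where $W$ is a sum of $2^k$ fair signs divided by $2^{k/2}$. These numbers are positive and have a positive limit. Put
$$A(n)=\sum_{2^k\le n}\kappa_kw_k.$$

**Lemma D.3.** *For all $n$, $\ \big|2\sqrt{h(n)}-\sqrt{1+(1+A(n))^2}\big|\le C\|w\|_2$.*

**Proof** With $S=\sum_{t=1}^nY_t^0$, we have
$$2\sum_{t=1}^n\omega_t=S+\sum_{t=1}^n\mu_t^1+\sum_{t=1}^n(Y_t^1-\mu_t^1).$$
The last sum is orthogonal to all functions of $Y^0$, and its variance lies between $n(1-\|w\|_2^2)$ and $n$. In particular $h\ge3/16$, so the model is nondegenerate. It remains to show that
$$\Big\|\sum_{t=1}^n\mu_t^1-A(n)S\Big\|_2\le C\sqrt n\,\|w\|_2.\tag{D.2}$$

Since $\tanh$ is odd, the expansion of a vote in products of signs is
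$$m_{k,t}(Y^0)=\kappa_k2^{-k}\sum_{s=t-2^k}^{t-1}Y_s^0+2^{-k/2}r_{k,t}.$$
Here $\|r_{k,t}\|_2\le1$, and $r_{k,t}$ is a symmetric function of its window with no terms of degree below three.

Let $k\le k'$. A set of $2^k$ indices contains at most a fraction $2^{q(k-k')}$ of the $q$-subsets of a window of length $2^{k'}$. By symmetry, $|\mathbb E\,r_{k,t}r_{k',t'}|\le2^{3(k-k')/2}$. For fixed $t$, this covariance vanishes for all but at most $2^{k'+1}$ values of $t'$. The remainders therefore contribute variance at most
$$2n\sum_{k,k'}|w_kw_{k'}|2^{-|k-k'|}\le Cn\|w\|_2^2.$$

For the linear terms, let $\Lambda_k=\sum_{t=1}^n2^{-k}\sum_{s=t-2^k}^{t-1}Y_s^0$. This is an average of shifts of $S$ by at most $2^k$, so $\|\Lambda_k-S\|_2\le2^{(k+1)/2}$. Also $\|\Lambda_k\|_2\le n2^{-k/2}$. Use the first bound when $2^k\le n$ and the second otherwise. The total error is at most $C\sqrt n\max_k|w_k|$, which proves (D.2). ■

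**Proof of Theorem 5(2)** Use the infinite weight sequence of Lemma D.2. Then $A(n)\to\infty$, so $h(n)\to\infty$. Proposition 1 gives the claim. ■

**Proof of Theorem 4(2)** By (A.1), $\limsup b_i>0$. If this limit is finite, let $a_r$ be a sufficiently small positive constant. If it is infinite, let $a_r=\lceil r/2\rceil$. In either case we can choose $i_1<i_2<\cdots$ with $a_r\le c\,b_{i_r+1}$, for a small absolute $c$. We take $i_1$ large, and the gaps $i_{r+1}-i_r$ at least $3$ and tending to infinity. Define
$$\kappa_kw_k=(-1)^{r-1}a_r2^{1-i_r}\quad(k\in G_{i_r}),$$
with $w_k=0$ elsewhere. Since $a_{r+1}\le2a_r$,
$$\sum_{k>2^{i_r-1}}w_k^2\le Ca_r^22^{-i_r}\le c_*^2p_{i_r}^2 .$$
So (D.1) holds, and increasing $i_1$ makes $\|w\|_2$ as small as we wish.

For odd $r$, let $T$ be the first index with $n_T\ge2^{2^{i_r}}$. Recall that $B_T\asymp n_T^{\alpha/(1+\alpha)}$, with exponent in $(0,1/2)$. Hence, for large $r$,
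$$2^{2^{i_{r-1}}}\le B_T\le2^{2^{i_r-1}}.$$
The earlier groups cancel in pairs, so $A(B_T)=0$ and $A(n_T)=a_r$. For $i_1$ large enough, Lemma D.3 gives
$$\sqrt{\frac{h(n_T)}{h(B_T)}}\ge\frac{\sqrt2(1+a_r/2)-C\|w\|_2}{\sqrt2+C\|w\|_2}\ge1+\frac{a_r}4 .$$
Proposition 1 and (1) give all the assertions. The stream does not depend on $\alpha$ or $\rho$. ■

### D.3. Many layers: the lower bound in Theorem 6

Take the finitely supported weights of Lemma D.2, and let $c_1=\frac34\cosh^{-2}(4)$. Starting from the largest index, form consecutive groups $K_l$ whose weights sum to between $e/c_1$ and $e/c_1+1$. Set the leftover weights to zero. The number of groups satisfies $L\ge c\,\mathcal I(n)-C$, and may be zero.

Observe $\omega_t=Y_t^L$, and compare $u=0$ with $u=1/(4\sqrt n)$. Both streams are admissible.

*The samples are close in law.* The window lengths sum to less than $2n$. So $\omega_1,\dots,\omega_n$ depend only on at most $3n$ entries of $Y^0$ and on randomness whose law does not involve $u$. The divergence between the two sample laws is at most $3nu^2=3/16$. Their total variation distance is therefore less than $1/3$.

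*The means are far apart.* Couple the two streams through the same variables $R_t^l$. Since the weights are nonnegative, increasing $u$ can only increase each $\mu_t^l$ and $Y_t^l$. Let $\Delta_l$ be the difference between the two values of $\mathbb EY_t^l$, so that $\Delta_0=1/(4\sqrt n)$.

Fix $k\in K_l$ and put $M=2^k$. Given the layers before $l-1$, the entries of layer $l-1$ are independent signs. Their means are at most $M^{-1/2}$ in absolute value. For $l=1$ this holds because $M\le n$. For $l\ge2$ it follows from $\sum_{k'>k}w_{k'}2^{-k'/2}\le\|w\|_22^{-k/2}$.

For independent signs $y_s$ with means $a_s\in[-M^{-1/2},M^{-1/2}]$, let $F(a)=\mathbb E\tanh(M^{-1/2}\sum_{s=1}^My_s)$. Let $S'$ be the sum with $y_s$ omitted. Chebyshev's inequality gives $\mathbb P(|S'|\le3\sqrt M)\ge3/4$, so
$$\partial_sF=\tfrac12\,\mathbb E\Big[\tanh\frac{S'+1}{\sqrt M}-\tanh\frac{S'-1}{\sqrt M}\Big]\ge\frac{c_1}{\sqrt M}.$$
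Integrate this between the two ordered vectors of conditional means, and take expectations. The mean of $m_{k,t}(Y^{l-1})$ increases by at least $c_1\Delta_{l-1}$. Therefore
$$\Delta_l\ge c_1\Delta_{l-1}\sum_{k\in K_l}w_k\ge e\,\Delta_{l-1}.$$

The two targets thus differ by at least $e^L/(4\sqrt n)$, while the sample laws are within $1/3$ in total variation. Le Cam's two-point bound gives $\mathcal R_n\ge c\,e^{2L}/n\ge c\,e^{c\mathcal I(n)}/n$. ■
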